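# THE COST OF UNKNOWN HETEROSCEDASTICITY IN REGRESSION ANALYSIS

Claude

*Autonomous unpublished manuscript*

Let $Y_i=a_i^T\theta+\varepsilon_i$, $1\le i\le n$, be a fixed design linear model with independent errors. The variances lie between two positive constants and form a vector in a known but otherwise arbitrary set. For normal errors, we show that the risk lost through not knowing the variances is the risk of estimating the optimal weights from the errors themselves. A risk function attainable in either problem is attainable in the other, up to a factor $1+o(1)$ and a small remainder, under a condition linking the leverages, the dimension and the entropy of the set. This gives second order minimax rates and, for local periodic Sobolev classes, the exact constant. For errors of unknown distribution with bounded fourth moments, fixed dimension and balanced leverages, weighted least squares with the true variances can be reproduced to first order if and only if the entropy of the set is $o(n)$.

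*Key words and phrases.* Variance function, weighted least squares, adaptive estimation, second order minimax risk, Pinsker constant, metric entropy.

**1. Introduction.** Suppose that the data follow the linear model

$$Y_i=a_i^T\theta+\varepsilon_i,\qquad 1\le i\le n,\tag{1.1}$$

where $\theta\in\mathbb R^p$, the design is fixed and the errors are independent and centered. All that is known about the vector $s=(s_1,\dots,s_n)$ of error variances is that it belongs to a closed set $\Sigma\subset[1,\kappa]^n$. Often $s_i=\sigma^2(t_i)$ for a smooth or monotone function $\sigma^2$, but we impose no such structure. If $s$ were known, one would use the weighted least-squares estimator $\tilde\theta_s$ with weights $1/s_i$.

Müller and Stadtmüller (1987) treated two problems. They estimated a smooth variance function, and they proved that in the Lipschitz case the estimated weights reproduce $\tilde\theta_s$ to first order. A first order result does not distinguish good variance estimates from poor ones. It leaves open how much is really lost, by which criterion a variance estimate should be judged, and whether smoothness is the relevant assumption.

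We answer these questions by showing that the two problems are equivalent. For normal errors, every translation equivariant estimator of a linear function of $\theta$ yields an estimate of the optimal weights whose risk is at most the excess risk of that estimator. Conversely, under an entropy condition, every estimate of the weights that is allowed to see the true errors can be matched by a feasible regression estimator, with asymptotic constant one (Theorem 3.1).

Second order optimality thereby becomes a problem of curve estimation. We find the minimax order of the excess risk (Theorem 4.1) and its exact constant for local Sobolev classes (Theorem 4.2). Without normality, for fixed $p$ and balanced designs, we characterize the sets $\Sigma$ for which the first order conclusion of Müller and Stadtmüller can hold (Theorem 4.3).

First order adaptation has been established for smooth variance functions by Carroll (1982), for a fixed variance function of i.i.d. covariates by Robinson (1987), and under monotonicity by Arai, Otsu and Xu (2024). Second order expansions for particular estimators are due to Rothenberg (1984), Carroll and Härdle (1989) and Linton (1996). Finite sample comparisons are given by Kurata and Kariya (1996) and Bryan, Zhou and Li (2024), and rates for unstructured variances by Compton and Schramm (2026). We know of no earlier second order minimax bound for (1.1) with a nonparametric variance class.

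Two results for other models are closer in spirit. Klaassen (1987) showed for i.i.d. data that efficient estimation requires a consistent estimate of the influence function. Golubev and Härdle (2000) and Dalalyan, Golubev and Tsybakov (2006) found Pinsker constants in the second order risk of partially linear and shift models, by expanding specific estimators over ellipsoids. Our equivalence uses no expansion of an estimator, which is why $\Sigma$ need not have any particular shape.

Section 2 defines the risks and constructs an initial variance estimate. The main result is stated in Section 3, and Section 4 contains the applications. The comparison of Bayes risks behind the main result is carried out in Section 5.

**2. Risks and an initial variance estimate.** After a linear change of parameter, the design matrix $A$, with rows $a_i^T$ and rank $p$, satisfies $A^TA=I$. The leverages are $h_i=|a_i|^2$, and $h=\max h_i$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. In Sections 2, 3 and 5, positive constants $c,C,C_0,\dots$ depend only on $\kappa$, and $C_p$ depends on $\kappa$ and $p$.

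Put

$$M_s=\sum_i a_ia_i^T/s_i,\qquad b_i(s)=M_s^{-1}a_i/s_i,$$

and let $B_s$ have columns $b_i(s)$. Then $\tilde\theta_s=B_sY$, $B_sA=I$, $I\preceq M_s^{-1}\preceq\kappa I$ and $|b_i(s)|\le\kappa h_i^{1/2}$. Also,

$$b_i(s)-b_i(s')=(M_s^{-1}-M_{s'}^{-1})a_i/s_i+(1/s_i-1/s_i')M_{s'}^{-1}a_i.\tag{2.1}$$

Since $\sum_j(a_i^Ta_j)^2=h_i$, we have $\|\sum\delta_ia_ia_i^T\|_F^2\le\sum h_i\delta_i^2$. Hence

$$\|M_s-M_{s'}\|_F^2+\|M_s^{-1}-M_{s'}^{-1}\|_F^2+\|B_s-B_{s'}\|_F^2\le Ch|s-s'|^2.\tag{2.2}$$

Fix a unit vector $u$. The estimator $u^T\tilde\theta_s$ has coefficients $v_i(s)=u^Tb_i(s)$ and variance $V(s)=\sum s_iv_i(s)^2\in[1,\kappa]$.

ASSUMPTION A. The errors are independent, $\varepsilon_i\sim N(0,s_i)$, and $s\in\Sigma$.

*The regression problem.* Let $\hat\varepsilon=(I-AA^T)Y$ be the residual vector. An estimator of $u^T\theta$ is translation equivariant if it has the form $T=u^TA^TY+g(\hat\varepsilon)$. Under Assumption A, $\tilde\theta_s$ and $\hat\varepsilon$ are independent. The excess risk of $T$ is therefore [compare Kackar and Harville (1984)]

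$$D(T,s):=E_s(T-u^T\theta)^2-V(s)=E_s(T-u^T\tilde\theta_s)^2=E_s\big(g(\hat\varepsilon)-v(s)^T\hat\varepsilon\big)^2.\tag{2.3}$$

*The weight problem.* Here the errors $\varepsilon$ are observed, and $v(s)$ is estimated by some $\hat v(\varepsilon)$. We use two risks,

$$R(\hat v,s)=E_s\sum_i s_i(\hat v_i-v_i(s))^2,\qquad r(\hat v,s)=E_s\sum_i\varepsilon_i^2(\hat v_i-v_i(s))^2.$$

If $\hat v=v(\hat s)$, then $R$ is the excess variance incurred when the weights $1/\hat s_i$ are applied to an independent second sample. Thus $R$ describes an ideal pilot study, of the same size as the main study and with known mean.

The relative minimax risks are

$$D^*=\inf_T\sup_{\theta,\,s\in\Sigma}\frac{E(T-u^T\theta)^2}{V(s)}-1,\qquad R^*=\inf_{\hat v}\sup_{s\in\Sigma}\frac{R(\hat v,s)}{V(s)}.$$

The first infimum is over all estimators. By the Hunt–Stein theorem for translations [see Kiefer (1957)], restricting it to equivariant estimators does not change it.

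The *entropy* $H$ of $\Sigma$ is the least positive integer such that $\Sigma$ is covered by at most $e^H$ closed balls of radius $H^{1/2}$ with centers in $[1,\kappa]^n$. Let $\mathcal T$ be such a set of centers.

We shall use the Hanson–Wright inequality [Rudelson and Vershynin (2013)]. If $\xi$ has independent, centered, uniformly sub-Gaussian components and $y\ge1$, then $\xi^TF\xi$ exceeds its mean by more than a constant times $\|F\|_Fy^{1/2}+\|F\|_{\rm op}\,y$ with probability at most $e^{-y}$.

LEMMA 2.1. *Let Assumption A hold and let $P$ be an orthogonal projection of rank at least $n-p$. There is an estimate $\tilde s\in\mathcal T$, depending only on $P\varepsilon$, such that*

$$\Pr\nolimits_s(|\tilde s-s|^2>C_0x)\le e^{-2x}\qquad\text{for all }s\in\Sigma,\ x\ge H+p.$$

PROOF. Put $Z_i=(P\varepsilon)_i^2$ and let $\tilde s$ minimize $|Z-t|$ over $t\in\mathcal T$. With $\Pi=I-P$,

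$$EZ_i=s_i-2\Pi_{ii}s_i+\sum_j\Pi_{ij}^2s_j,$$

so $\sum|EZ_i-s_i|\le2\kappa p$. Choose $t^*\in\mathcal T$ with $|t^*-s|^2\le H$. For $t\in\mathcal T$, the variable $(t-t^*)^TZ$ is a quadratic form in standard normal variables, with Frobenius norm at most $\kappa|t-t^*|$ and operator norm at most $\kappa^2$. Hence, outside an event of probability $e^{H-3x}$,

$$(t-t^*)^T(Z-s)\le C(|t-t^*|x^{1/2}+x)\qquad\text{for all }t\in\mathcal T.$$

The assertion now follows from $|\tilde s-s|^2\le|t^*-s|^2+2(\tilde s-t^*)^T(Z-s)$. □

**3. Equivalence of the two problems.** For any $x$ with $H+p\le x\le n$, define

$$\tau=hx\log(en/x),\qquad \omega=\sup\Big\{\max_i|s_i-s_i'|:\ s,s'\in\Sigma,\ |s-s'|^2\le4C_0x\Big\}.$$

The following main result is deduced from Theorem 5.1 at the end of Section 5.

THEOREM 3.1. *Let Assumption A hold.*

(A) *For every equivariant $T$ there is a $\hat v$ with $r(\hat v,s)\le D(T,s)$ for all $s\in\Sigma$.*

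(B) *If $\tau\le c$, then for every $\hat v$ there is an equivariant $T$ with*

$$D(T,s)\le(1+C\tau)\,r(\hat v,s)+Ce^{-x}\qquad\text{for all }s\in\Sigma.$$

(C) *For every $\hat v$ there is a $\hat v'$ with $r(\hat v',s)\le(1+C\omega^2)R(\hat v,s)+Ce^{-x}$ for all $s\in\Sigma$. The same holds with $r$ and $R$ interchanged. Consequently, if $\tau\le c$,*

$$|D^*-R^*|\le C(\tau+\omega^2)R^*+Ce^{-x}.\tag{3.1}$$

(D) *With no condition on the leverages or the entropy,*

$$\kappa^{-3/2}R^*\le D^*\le C_p(R^*)^c.$$

REMARKS. (i) If $p$ is fixed and $h=O(1/n)$, then $\tau\to0$ whenever $x=o(n)$. So (A) and (B) apply to every sequence of sets with $H=o(n)$. The dimension may also grow: if $h=O(p/n)$, it suffices that $px\log n=o(n)$.

(ii) Parts (A) and (B) concern whole risk functions. Oracle inequalities for the weights, and adaptation to subclasses of $\Sigma$, therefore pass to the regression problem.

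(iii) For equicontinuous classes of variance functions on a regular grid, $\omega\to0$ when $x=o(n)$. By (3.1), using the same data for the weights and for $\theta$ is then asymptotically neither better nor worse than having the ideal pilot study.

(iv) By (D), for fixed $p$ and arbitrary designs and sets, the known-variance risk is asymptotically attainable exactly when the weights can be estimated consistently.

(v) The estimator in (B) comes from a minimax theorem. We make no claim about computing it.

**4. Applications of the equivalence.** A sequence of designs is called *balanced* if $nh_i$ is bounded away from $0$ and $\infty$, uniformly in $i$ and $n$. In this section constants may depend on all quantities that are held fixed.

One observation will be used twice. Divide the range of $M_s^{-1}$ into cells of diameter $1/n$ and apply (2.1). It follows that every finite subset of $\Sigma$ has a part, containing a proportion at least $(C_pn)^{-p^2}$ of its elements, on which

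$$|b_i(s)-b_i(s')|\ge h_i^{1/2}\big(\kappa^{-2}|s_i-s_i'|-1/n\big),\qquad1\le i\le n.\tag{4.1}$$

4.1. *The order of the excess risk.* Let $N(\rho)$ be the number of balls of radius $\rho$ needed to cover $\Sigma$. For $\beta>0$ put $q_n=n^{1/(2\beta+1)}$. Suppose there are $c_1,c_2>0$ such that, for each $z>0$ and all large $n$,

$$c_1z^{-1/\beta}q_n\le\log N(zq_n^{1/2})\le c_2z^{-1/\beta}q_n.\tag{4.2}$$

On the grid $i/n$, this is the familiar entropy of Hölder balls of order $\beta$. With $\beta=1$ it is also that of the monotone functions with values in $[1,\kappa]$, $\kappa>1$.

THEOREM 4.1. *Let Assumption A and (4.2) hold, with $p$ fixed and the design balanced. Then*

$$\sup_{|u|=1}D^*\asymp n^{-2\beta/(2\beta+1)}.$$

PROOF. We have $H=O(q_n)$, so we may take $x\asymp q_n$. By Lemma 2.1 and (2.2), the estimate $v(\tilde s)$ has risk $R=O(q_n/n)$. Now (3.1) gives the upper bound.

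The Kullback–Leibler divergence between the error distributions for $s$ and $t$ is at most $C|s-t|^2$. Comparison with the uniform mixture over $\mathcal T$, as in Yang and Barron (1999), bounds the mutual information of $s$ and $\varepsilon$ by $CH$ for every prior.

Take a maximal $zq_n^{1/2}$-separated subset of $\Sigma$ and pass to a part satisfying (4.1). By (4.2), if $z$ is small enough, the logarithm of its cardinality exceeds four times the information bound. Its distinct elements satisfy $\|B_s-B_{s'}\|_F^2\ge cq_n/n$. By Fano's inequality, every estimate of $B_s$ has maximal squared Frobenius risk at least $c'q_n/n$. Hence $R^*\ge c''q_n/n$ for one of the $p$ coordinate vectors $u$, and Theorem 3.1(D) applies. □

4.2. *The exact second order constant.* Return to the usual scaling $Y_i=a(i/n)^T\theta+\varepsilon_i$, where $a:[0,1]\to\mathbb R^p$ is continuous with linearly independent components. Fix $u\ne0$, a continuous function $\sigma_0>0$, an integer $k\ge1$ and $Q>0$. Let $\Sigma$ consist of the vectors

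$$s_i=\sigma_0^2(i/n)\{1+f(i/n)\},$$

where $f$ belongs to the periodic Sobolev space of order $k$ and

$$\int_0^1(f^{(k)})^2\le Q,\qquad\sup|f|\le1/\log n.\tag{4.3}$$

With $\Gamma=\int_0^1aa^T/\sigma_0^2$, define

$$\lambda(t)=\frac{(u^T\Gamma^{-1}a(t))^2}{\sigma_0^2(t)\,u^T\Gamma^{-1}u},\qquad J=\int_0^1\lambda^{1+1/(2k)}.$$

The function $\lambda$ is a probability density. It gives the share of the variance $V$ contributed by the observations near $t$.

THEOREM 4.2. *For normal errors and the class (4.3),*

$$\inf_T\sup_{\theta,s}\frac{E(T-u^T\theta)^2}{V(s)}=1+(1+o(1))\{(2k+1)Q\}^{1/(2k+1)}\left(\frac{2kJ}{\pi(k+1)n}\right)^{2k/(2k+1)}.$$

PROOF. Relative risks are unaffected by rescaling and reparametrization. We have $h=O(1/n)$ and $\omega=O(1/\log n)$. The sup-norm $\delta$-entropy of a bounded Sobolev ball is $O(\delta^{-1/k})$ [Birman and Solomjak (1967)], so we may take $x\asymp n^{1/(2k+1)}$. By (3.1), it remains to evaluate $R^*$. We use the method of Pinsker (1980), localized as in Golubev and Nussbaum (1990).

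*Reduction to the estimation of $f$.* Write

$$v_i(s)=\frac{\ell_s(i/n)}{ns_i},\qquad\ell_s=u^T\Gamma_s^{-1}a,\qquad\Gamma_s=\frac1n\sum_i\frac{a(i/n)a(i/n)^T}{s_i}.$$

Put $Z_i=\varepsilon_i^2/\sigma_0^2(i/n)$ and divide the indices into consecutive blocks of length about $n^{1/2}$. In $\Gamma_s$, replace $1/(1+f(i/n))$ by $\varphi(\bar Z)$. Here $\bar Z$ is the block mean, and $\varphi$ has two bounded derivatives and equals $1/z$ on $[1/2,2]$. Since $\int|f'|$ is bounded, the resulting estimate has bias $O(n^{-1/2})$ and variance $O(1/n)$.

Project this estimate on $\{\Gamma_s:s\in\Sigma\}$ and let $\hat\ell$ be the corresponding function. Then $E\sup|\hat\ell-\ell_s|^2=O(1/n)$, and $\hat\ell\to u^T\Gamma^{-1}a$ uniformly in $t$ and in the data.

Replacing $\ell_s$ by $\hat\ell$ in the target changes the square root of the relative risk by $O(n^{-1/2})$, which is negligible. After clipping, any estimate has the form $n\hat v_i=\hat\ell(i/n)/\{\sigma_0^2(i/n)(1+\hat f_i)\}$ with $|\hat f_i|\le1/\log n$. Its relative loss is

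$$\frac1n\sum_i\{\lambda(i/n)+o(1)\}\{\hat f_i-f(i/n)\}^2,\tag{4.4}$$

with a uniform $o(1)$. Define $\mu$ by

$$\mu^{2+1/k}=\frac{2kJ}{\pi(k+1)(2k+1)Qn}.$$

We must show that the minimax risk for (4.4) is asymptotic to $(2k+1)Q\mu^2$.

For $-n/2<l\le n/2$ and a constant $L>0$, put $\gamma_l=|2n\sin(\pi l/n)|^k$ and $w_l(L)=(1-\mu\gamma_lL^{-1/2})_+$. Riemann sums give

$$\frac{2L}n\sum_lw_l(L)\sim(2k+1)Q\mu^2\frac{L^{1+1/(2k)}}J,\qquad\frac{2L}n\sum_lw_l(L)^2\sim2kQ\mu^2\frac{L^{1+1/(2k)}}J.\tag{4.5}$$

*Upper bound.* Choose finitely many smooth periodic $\psi_j$ with $\sum\psi_j^2=1$, and constants $L_j$ exceeding $\lambda$ on the support of $\psi_j$. This can be done so that $\sum_jL_j^{1+1/(2k)}\int\psi_j^2$ is arbitrarily close to $J$.

Obtain $\hat f^{[j]}$ by multiplying the discrete Fourier coefficients of $\psi_j(i/n)(Z_i-1)$ by $w_l(L_j)$, and put $\hat f=\sum\psi_j\hat f^{[j]}$. By the Cauchy–Schwarz inequality, for large $n$ the loss (4.4) is at most $\sum_jL_j\|\hat f^{[j]}-\psi_jf\|_n^2$, where $\|\cdot\|_n^2$ is the mean square on the grid.

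The discrete Fourier coefficients $c_l$ of a periodic function $F$ satisfy $\sum\gamma_l^2|c_l|^2\le\int(F^{(k)})^2$. Indeed, the left side is the mean square of the scaled $k$th differences of $F$, and these are local averages of $F^{(k)}$. The squared bias thus contributes at most

$$\mu^2\sum_j\int\{(\psi_jf)^{(k)}\}^2\le\mu^2(Q+o(1)).$$

Here we used that the lower derivatives of $f$ tend to zero in $L^2$, by (4.3) and interpolation. The variance contributes

$$(1+o(1))\sum_j\frac{2L_j}n\sum_lw_l(L_j)^2\int\psi_j^2.$$

The upper bound follows from (4.5).

*Lower bound.* Fix a small $\eta>0$. Choose finitely many disjoint intervals $I_j$, with $L_j=\inf_{I_j}\lambda>0$, such that $\sum|I_j|L_j^{1+1/(2k)}\ge J-\eta$. Let $\psi_j$ now be smooth, supported in $I_j$, with values in $[0,1]$, and equal to one on a subinterval of relative length $1-\eta$. With the real trigonometric basis $(\phi_l)$, consider the random function

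$$f=\sum_j\psi_j\sum_l\nu_{jl}^{1/2}\xi_{jl}\phi_l,\qquad\nu_{jl}=\frac2n\,\frac{w_l(L_j)}{1-w_l(L_j)}.$$

The inner sum is over the $l$ with $0<w_l(L_j)\le1-\eta$. The $\xi_{jl}$ are i.i.d. and centered, with a smooth compactly supported density, variance $1-\eta$ and Fisher information at most $1+2\eta$.

We have $\sup|f|=O(n^{1/(2k+1)-1/2})$. Since $\gamma_l^2\nu_{jl}=2L_jw_l(1-w_l)/(n\mu^2)$, (4.5) gives $E\int(f^{(k)})^2\le(1-\eta)Q+o(1)$. This integral is a nonnegative quadratic form in the $\xi_{jl}$, with bounded trace and operator norm $O(n^{-1/(2k+1)})$. So (4.3) fails with probability at most $\exp(-cn^{1/(2k+1)})$. That event is negligible because the loss is bounded.

The Fisher information matrix of the data for the coefficients $\nu_{jl}^{1/2}\xi_{jl}$ is at most $(1+o(1))(n/2)I$. The van Trees inequality [see Gill and Levit (1995)] bounds the Bayes mean squared error matrix below by the inverse of the sum of the mean data information and the prior information. At grid points where $\psi_j=1$ it yields

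$$E\{\hat f_i-f(i/n)\}^2\ge\frac{1+o(1)}{1+2\eta}\sum_l\Big(\frac n2+\frac1{\nu_{jl}}\Big)^{-1}=\frac{1+o(1)}{1+2\eta}\,\frac2n\sum_lw_l(L_j).$$

The omitted frequencies account for a fraction $O(\eta^{1/k})$ of the first sum in (4.5). Insert this bound in (4.4) and let $\eta\to0$. □

REMARK. The variance smoother used for the upper bound has local bandwidth proportional to $\lambda(t)^{-1/(2k)}$. When a variance function is estimated for the sake of weighting, the amount of smoothing should thus depend on the parameter of interest.

4.3. *Errors of unknown distribution.* We now drop normality.

ASSUMPTION B. The errors are independent and centered, with variance vector $s\in\Sigma$ and $E\varepsilon_i^4\le K$.

We use the normalization $A^TA=I$ again. The relation $\hat\theta-\tilde\theta_s\to0$ then corresponds to $n^{1/2}(\hat\theta-\tilde\theta_s)\to0$ in the usual scaling.

THEOREM 4.3. (A) *For every design and every $\Sigma$, there is an estimate $\hat s(Y)$ such that under Assumption B*

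$$E|\hat s-s|^2\le C(H+p^3),\qquad E|\tilde\theta_{\hat s}-\tilde\theta_s|\le C\{ph(H+p^3)\}^{1/2},$$

*where $C$ depends only on $\kappa$ and $K$.*

(B) *Let $p$ be fixed and the design balanced. Then $H=o(n)$ if and only if, for every $K$, there are estimators with $\hat\theta-\tilde\theta_s\to0$ in probability, uniformly over $\theta$ and over the error distributions in Assumption B.*

PROOF. (A) We predict each variance from earlier observations by a multiplicative weights scheme. Compare Cesa-Bianchi, Mansour and Stoltz (2007); the polynomial used in the update comes from Catoni (2012).

Arrange the observations in successive batches of size at most $p$. Each batch is a basis of maximal volume for the span of the rows not yet used. If only zero rows remain, take them singly. By Cramer's rule, every later row is a combination of the rows of a given batch, with coefficients in $[-1,1]$.

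For $i$ in batch $j+1$, each of the first $j$ batches thus gives an unbiased predictor of $a_i^T\theta$. Write their average as $a_i^T\theta+\zeta_i$. Then $E\zeta_i^4\le3K(p/j)^2$, and so $\sum E\zeta_i^4\le5Kp^3$. The squared prediction error $Z_i=(\varepsilon_i-\zeta_i)^2$ is observable. Given the past, its mean is $m_i=s_i+\zeta_i^2$.

Start with the uniform distribution $\pi$ on $\mathcal T$. At step $i$ put $\hat s_i=\sum_t\pi(t)t_i$. Unless $i$ is in the first batch, then multiply $\pi(t)$ by $q(z_t)$ and renormalize, where

$$q(z)=1+z+z^2/2,\qquad z_t=\eta d_t(Z_i-\hat s_i-d_t/4),\qquad d_t=t_i-\hat s_i,$$

and $\eta=1/(16K+2\kappa^2)$. Since $q(z)q(-z)\ge1$, we have $\log q(z)\ge z-z^2/2$.

Let $E_i$ denote expectation given the past. As $\hat s_i+d_t/4\in[1,\kappa]$ and $Z_i^2\le8\varepsilon_i^4+8\zeta_i^4$,

$$E_iz_t^2/2\le\eta(d_t^2+\kappa^2\zeta_i^4)/4.$$

Together with $\sum\pi(t)d_t=0$, this gives

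$$E_i\log\sum_t\pi(t)q(z_t)\le\frac{\eta\kappa^2\zeta_i^4}4,\qquad E_i\log q(z_t)\ge\frac\eta2\{(m_i-\hat s_i)^2-(m_i-t_i)^2\}-\frac{\eta\kappa^2\zeta_i^4}4.$$

Choose $t^*\in\mathcal T$ with $|t^*-s|^2\le H$. Over the whole run, $\log\pi(t^*)$ increases by at most $H$. Summing over the updates, we obtain

$$\sum E(m_i-\hat s_i)^2\le\sum E(m_i-t_i^*)^2+2H/\eta+\kappa^2\sum E\zeta_i^4.$$

The first batch adds at most $\kappa^2p$ to $|\hat s-s|^2$, and the first bound follows.

Next,

$$M_{\hat s}(\tilde\theta_{\hat s}-\tilde\theta_s)=\sum_i(1/\hat s_i-1/s_i)a_i\varepsilon_i-(M_{\hat s}-M_s)B_s\varepsilon.$$

The sum is a martingale, with mean square at most $\kappa hE|\hat s-s|^2$. For the last term use (2.2), the bound $E|B_s\varepsilon|^2\le\kappa p$ and the Cauchy–Schwarz inequality.

(B) Sufficiency follows from (A). For necessity, suppose that $H-1\ge\delta n$ along a subsequence, with $\delta>0$. By the minimality of $H$, the set $\Sigma$ contains more than $e^{\delta n}$ points with mutual squared distances above $\delta n$. For large $n$, at least $e^{\delta n/2}$ of them satisfy (4.1). Any two of these differ by at least $(\delta/2)^{1/2}$ in at least $\delta n/(2\kappa^2)$ coordinates.

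Draw $s$ uniformly from these points. Take $\theta=0$ and

$$\varepsilon_i=\pm s_i^{1/2}\exp(\gamma\xi_i-\gamma^2),$$

with independent fair signs and standard normal $\xi_i$. Assumption B holds with $K=\kappa^2e^{4\gamma^2}$. All pairwise Kullback–Leibler divergences are at most $n(\log\kappa)^2/(8\gamma^2)$. Fix $\gamma$ so that this is at most $\delta n/8$.

Draw $s'$ from the posterior given $\varepsilon$. By Fano's inequality, $s'\ne s$ with probability at least $1/2$ for large $n$. With probability tending to one, fewer than $\delta n/(4\kappa^2)$ of the $|\varepsilon_i|$ fall below a suitable positive constant. Hence, by (4.1),

$$\Lambda=\sum_i\varepsilon_i^2|b_i(s)-b_i(s')|^2\ge c$$

with probability at least $1/3$.

The signs are independent of $s$, $s'$ and the $|\varepsilon_i|$. Given the latter, $d=\tilde\theta_s-\tilde\theta_{s'}$ satisfies $E|d|^2=\Lambda$ and $E|d|^4\le3\Lambda^2$. The Paley–Zygmund inequality gives $\Pr(|d|^2\ge c/2)\ge1/36$. For any estimator, $|d|\le|\hat\theta-\tilde\theta_s|+|\hat\theta-\tilde\theta_{s'}|$, and the two terms have the same distribution. They cannot tend to zero in probability. □

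REMARKS. (i) Neither the regressors nor the variances need be smooth in $i$. For example, let $s_i=\varphi(i^2\vartheta)$, with $\vartheta$ unknown and $\varphi$ an unknown 1-periodic function with a given Lipschitz constant. Then $H=O(n^{1/3})$.

(ii) If $\Sigma$ consists of the words of length $n$ of a subshift over a finite alphabet, then $H=o(n)$ means zero topological entropy. McGoff and Nobel (2020) found a related role for zero entropy in the fitting of dynamical models.

**5. Comparison of Bayes risks.** Let $s$ have a prior $G$ on $\Sigma$. Write $D_G$, $r_G$ and $R_G$ for the minimal Bayes risks corresponding to $D$, $r$ and $R$.

For data $W$, let $E_W$ and $\Pr_W$ refer to the joint distribution in which $s$ and $s'$ are independent draws from the posterior given $W$. Then $(s,W)$ and $(s',W)$ have the same distribution. The Bayes risk for estimating $\Phi(s,W)$ under squared error is $\frac12E_W\{\Phi(s,W)-\Phi(s',W)\}^2$.

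The first lemma limits the effect of an additional observation on this pair of draws.

LEMMA 5.1. *Suppose that, given $(s,W)$, an additional observation $Z$ has a positive density $p_s$, which may depend on $W$. Let $\alpha=\int(p_sp_{s'})^{1/2}$. Then for every nonnegative $F=F(s,s',W)$,*

$$E_WF\le E_{(W,Z)}(F\alpha^{-2}).$$

PROOF. Let $\bar p$ be the density of $Z$ given $W$. Observing $Z=z$ multiplies the posterior by $p_s(z)/\bar p(z)$. So the distribution of $(s,s',W)$ under $\Pr_{(W,Z)}$ has density $\int p_sp_{s'}/\bar p$ with respect to its distribution under $\Pr_W$. By the Cauchy–Schwarz inequality and $\int\bar p=1$, this density is at least $\alpha^2$. □

The factor $\alpha$ does not involve the prior, which makes the following bounds uniform.

THEOREM 5.1. *Let Assumption A hold, and let $x,\tau,\omega$ be as in Section 3. For every prior $G$,*

$$D_G\le C_p(e^{y/4}r_G+e^{-cy})\qquad\text{for all }y\ge0,\tag{5.1}$$

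$$D_G\le(1+C\tau)r_G+Ce^{-x}\qquad\text{if }\tau\le c,\tag{5.2}$$

$$\kappa^{-3/2}R_G\le r_G\le\kappa^{3/2}R_G,\tag{5.3}$$

$$|r_G-R_G|\le C\omega^2\min(r_G,R_G)+Ce^{-x}.\tag{5.4}$$

*The bounds (5.1) and (5.3) require no condition on $H$.*

PROOF. *Step 1: two draws.* Put

$$d=(B_s-B_{s'})\hat\varepsilon=(B_s-B_{s'})\varepsilon=\sum_i\beta_i\varepsilon_i,\qquad\beta_i=b_i(s)-b_i(s').$$

By (2.3), $2D_G=E_{\hat\varepsilon}(u^Td)^2$.

The posterior given $\varepsilon$ depends only on the $|\varepsilon_i|$. Under $\Pr_\varepsilon$, the signs of the errors are therefore independent fair signs, independent of $s$, $s'$ and the $|\varepsilon_i|$. With $S=\sum\varepsilon_i^2(u^T\beta_i)^2$, it follows that

$$E_\varepsilon(u^Td)^2=E_\varepsilon S=2r_G.\tag{5.5}$$

We apply Lemma 5.1 with $W=\hat\varepsilon$ and $Z=A^T\varepsilon$, which together are equivalent to $\varepsilon$. We have $Z=B_s\varepsilon-B_s\hat\varepsilon$, where, given $s$, the first term is independent of $\hat\varepsilon$. Thus $p_s$ is the $N(-B_s\hat\varepsilon,M_s^{-1})$ density. With $\bar\Gamma=(M_s^{-1}+M_{s'}^{-1})/2\succeq I$, the formula for the affinity of two normal distributions gives

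$$\alpha^{-2}=\frac{\det\bar\Gamma\;\exp(d^T\bar\Gamma^{-1}d/4)}{(\det M_s^{-1}\det M_{s'}^{-1})^{1/2}}\le\exp\Big(\frac{|d|^2}4+\frac{\|M_s^{-1}-M_{s'}^{-1}\|_F^2}8\Big).\tag{5.6}$$

For the inequality, note that the second derivative of $\log\det$ along the segment from $M_s^{-1}$ to $M_{s'}^{-1}$ is at least $-\|M_s^{-1}-M_{s'}^{-1}\|_F^2$.

Given $s$, the vector $B_s\hat\varepsilon$ is centered normal, with covariance at most that of $Z$ and hence at most $\kappa I$. The same holds for $B_{s'}\hat\varepsilon$ given $s'$. Therefore

$$E_{\hat\varepsilon}(u^Td)^4\le C,\qquad\Pr\nolimits_{\hat\varepsilon}(|d|^2>y)\le2^{1+p/2}e^{-y/(16\kappa)}.\tag{5.7}$$

On $\{|d|^2\le y\}$ use Lemma 5.1, (5.6) and (5.5). On the complement use (5.7) and the Cauchy–Schwarz inequality. This proves (5.1).

*Step 2: localization.* Let

$$\mathcal N_0=\{|s-s'|^2\le4C_0x\},\qquad\mathcal N=\mathcal N_0\cap\{|d|^2\le C_1x\}.$$

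Apply Lemma 2.1 with $P=I-AA^T$ to each of $s$ and $s'$. This gives $\Pr_{\hat\varepsilon}(\mathcal N_0^c)\le2e^{-2x}$. Since $x\ge p$, (5.7) shows that $\Pr_{\hat\varepsilon}(\mathcal N^c)\le3e^{-2x}$ for a suitable $C_1$. By Lemma 5.1, (5.6), (5.7) and (2.2),

$$2D_G\le e^{Chx}E_\varepsilon\big[(u^Td)^2e^{|d|^2/4}1_{\mathcal N}\big]+Ce^{-x}.\tag{5.8}$$

Put $L=4\kappa\log(en/x)$ and $U=\sum(\varepsilon_i^2-L)_+$. Since $E\exp\{\varepsilon_i^2/(4\kappa)\}\le\sqrt2$,

$$E\exp\{U/(4\kappa)\}\le(1+x/n)^n\le e^x.$$

So the event $\mathcal E=\{U\le4\kappa(C_1+2)x\}$ fails with probability at most $e^{-(C_1+1)x}$. The integrand in (5.8) is at most $Ce^{C_1x}$. Hence $\mathcal E^c$ contributes at most $Ce^{-x}$.

*Step 3: averaging over signs.* The event $\mathcal N_0\cap\mathcal E$ does not involve the signs. On it, by (2.2),

$$\Lambda:=\sum_i\varepsilon_i^2|\beta_i|^2\le L\|B_s-B_{s'}\|_F^2+4\kappa^2hU\le C\tau,$$

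which is at most $1/2$ if $c$ is small.

Let $E_\pm$ denote the average over signs. Khintchine's inequality in each coordinate, followed by Minkowski's inequality, gives $E_\pm|d|^{2j}\le2^jj!\,\Lambda^j$. Therefore

$$E_\pm(e^{|d|^2/4}-1)^2\le\sum_{j\ge2}\frac{E_\pm|d|^{2j}}{2^jj!}\le2\Lambda^2.$$

Also $E_\pm(u^Td)^2=S$ and $E_\pm(u^Td)^4\le3S^2$. By the Cauchy–Schwarz inequality,

$$E_\pm\big[(u^Td)^2e^{|d|^2/4}\big]\le S(1+\sqrt6\,\Lambda)\le S(1+C\tau)\qquad\text{on }\mathcal N_0\cap\mathcal E.$$

Together with (5.8) and (5.5), this proves (5.2).

*Step 4: the two losses.* Fix $i$. Put $\bar s_i=\int s_i\,dG$, and give $s$ the prior $s_i\,dG/\bar s_i$. For $j\in\{0,1,3\}$, let $m_{ij}$ be the Bayes risk for estimating $v_i(s)$ from $W=(\varepsilon_l)_{l\ne i}$ and a conditionally independent observation distributed as $s_i\chi_j^2$. For $j=0$ there is no additional observation.

Weighting the distribution of $s_i\chi_1^2$ by its argument gives $s_i$ times the distribution of $s_i\chi_3^2$. Hence

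$$R_G=\sum_i\bar s_im_{i1},\qquad r_G=\sum_i\bar s_im_{i3}.$$

Both are at most $m=\sum_i\bar s_im_{i0}$. For $j=1,3$, the affinity of the additional observation satisfies

$$\alpha^2=\Big(\frac{2(s_is_i')^{1/2}}{s_i+s_i'}\Big)^j\ge\max\{\kappa^{-3/2},\,1-(s_i-s_i')^2\}.$$

Lemma 5.1 gives $2m_{ij}\ge E_W[(v_i(s)-v_i(s'))^2\alpha^2]$. So both $R_G$ and $r_G$ are at least $\kappa^{-3/2}m$, which proves (5.3).

Finally, apply Lemma 2.1 to the projection that deletes coordinate $i$. It gives $\Pr_W(|s_i-s_i'|>\omega)\le2e^{-2x}$. Since $|v_i|\le\kappa h_i^{1/2}$,

$$m_{ij}\ge(1-\omega^2)m_{i0}-Ch_ie^{-2x}.$$

As $\sum h_i=p\le x$, both $R_G$ and $r_G$ lie in $[(1-\omega^2)m-Ce^{-x},\,m]$. This proves (5.4). □

PROOF OF THEOREM 3.1. (A) Take $\theta=0$ and define

$$\hat v_i=E_\pm[T(\varepsilon)\varepsilon_i]/\varepsilon_i^2.$$

This does not depend on $s$. The signs are orthonormal, so Bessel's inequality gives

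$$\sum_i\varepsilon_i^2(\hat v_i-v_i(s))^2\le E_\pm\{T(\varepsilon)-v(s)^T\varepsilon\}^2.$$

Take expectations and use (2.3).

(B) Clipping allows us to assume $|\hat v_i|\le\kappa h_i^{1/2}$ and $|g(\hat\varepsilon)|\le\kappa^{1/2}|\hat\varepsilon|$ without increasing any risk. All risks are then continuous in $s$. For a given $\hat v$, consider

$$\int\{D(T,s)-(1+C\tau)r(\hat v,s)\}\,dG(s).$$

This is convex in $T$, and it is affine and continuous in $G$ on the weakly compact convex set of priors. Under these conditions $\inf_T$ and $\max_G$ may be interchanged [Fan (1953)]. By (5.2), the common value is at most $Ce^{-x}$. Choose a $T$ within $e^{-x}$ of the infimum.

(C) Apply the same argument to (5.4). Then (3.1) follows by combining this with (A) and (B), since $V\ge1$.

(D) The same argument applied to (5.3), together with (A), gives the lower bound. Applied to (5.1) and (5.3), it gives $D^*\le C_p(e^{y/4}R^*+e^{-cy})$. The estimate $\hat v=0$ shows that $R^*\le1$. Take $y=2\log(1/R^*)$, or let $y\to\infty$ if $R^*=0$. □
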